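# The Decoy Dimension: Mistake–Abstention Tradeoffs for Every Class under Adversarial Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Goel et al. [GHMS23], an adversary inserts arbitrary instances into an i.i.d. stream, and the learner may abstain on the inserted instances for free. For an unknown clean distribution and an oblivious adversary, Blanchard et al. [BEGNY26] found the optimal tradeoff between mistakes and clean abstentions for the hardest class of each VC dimension. We determine this tradeoff for *every* class. We introduce the decoy dimension, which extends the Littlestone dimension by a width parameter. For every binary class, horizon $T$ and abstention budget $A$, the optimal number of mistakes is the decoy dimension at width $A$, up to $\operatorname{polylog}T$ factors in both coordinates. These factors do not depend on the class. An unlabeled version of the dimension characterizes the total loss under censored feedback. It also characterizes the censored tradeoff once the abstention budget exceeds the VC dimension by a polylogarithmic factor. Both learners need only exchangeable clean samples. For censored feedback, this answers a question of Blanchard et al. up to one logarithmic factor.

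## 1 Introduction

The optimal mistake bound of a binary class on adversarial sequences is its Littlestone dimension [L88]. On i.i.d. sequences, the VC dimension plays the corresponding role. Both statements apply to each class separately, so they tell us the best guarantee for the particular problem at hand.

The injection model [GHMS23] mixes the two kinds of data. Some rounds are clean draws from an unknown distribution and the others are chosen by an adversary. The learner is not told which are which. It pays for every wrong prediction, but it pays for an abstention only on a clean round.

Against oblivious adversaries, Blanchard et al. [BEGNY26] show that every class of VC dimension $d$ admits $O(T^\alpha)$ mistakes with $O(dT^{1-\alpha})$ expected clean abstentions. They also construct a class for which this is optimal. For a given class, however, the curve can be far from the truth. For unions of $k$ intervals it gives total loss $O(\sqrt{kT})$, while we will see that the optimum is $\widetilde\Theta(k)$. Edelman and Goel [EG26] ask for a combinatorial parameter that determines the rates in this model. We study the quantitative form of their question:

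> *Given a class, a horizon and an abstention budget, how many mistakes are necessary?*

### 1.1 Main Contributions

All results concern an unknown clean distribution and oblivious injections.

- **The tradeoff of every class.** We define the decoy dimension $\operatorname{Dec}(b,T)$ through a game that involves no probability. Let $M^\star(A)$ be the optimal expected number of mistakes subject to at most $A$ expected clean abstentions. For every class, every $T$ and every $A\ge0$,
$$
\frac1{\Lambda_T}\operatorname{Dec}\big(\lfloor\Lambda_TA\rfloor+1,\,T\big)\ \le\ M^\star(A)\ \le\ 8\operatorname{Dec}\Big(\Big\lfloor\frac{A}{4H_T}\Big\rfloor+1,\,T\Big).
$$
Here $H_T$ is the harmonic number and $\Lambda_T=O(\log^2T)$, with a universal constant (Theorems 4.1 and 4.2).

- **Equivalence of models.** The lower bound applies to randomized learners, and it uses only adversaries whose clean rounds are consecutive and i.i.d. The matching learner is deterministic, bounds its mistakes on every realizable sequence, and allows any interleaving of exchangeable clean samples. These distinctions therefore cost only polylogarithmic factors for every class.

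- **Censored feedback.** When abstaining hides the label, an unlabeled dimension $\operatorname{Dec}^\circ$ takes the place of $\operatorname{Dec}$. If any learner achieves $(M,A)$, ours achieves $\widetilde O(M)$ mistakes and $\widetilde O(1+A+\min\{M,d\})$ clean abstentions, assuming only exchangeability (Theorem 5.1).

- **Shapes of the tradeoff.** At a given horizon, every nonincreasing curve is the tradeoff of some class, up to polylogarithmic factors. Also, censoring can raise the optimal loss from logarithmic to polynomial in $T$, even though the two feedback models have essentially the same worst-case curve (Section 6).

### 1.2 Technical Overview: A Game with Decoys

**Menus in place of points.** In Littlestone's game, the adversary proposes a point and must be able to continue after either label. A learner that can abstain simply skips that point. In our game the adversary must propose $b$ points, and its opponent chooses one of them and its label. The other points remain as *decoys*. They keep provisional labels and may be offered again. This reuse lets one group of points support many mistakes, and it is why no factor of $d$ appears in the characterization.

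**A symmetric potential.** The learner averages the value of the game over a random choice of which past examples are decoys. The average does not depend on the order of the history. At most $4(b-1)$ examples of any history would trigger an abstention if presented last. The replay argument of [BEGNY26] then bounds the clean abstentions.

**A lower bound by compression.** A strategy in the game is not a valid adversary. The label of a decoy may change later, while an oblivious adversary must fix its target in advance. Showing the final labels would leak future moves. Moreover, different menus may overlap arbitrarily, so they cannot serve as separate blocks of the stream.

We instead use a good learner to forecast random moves in the game. We run it on a sparse sample of the game's points, arranged in dyadic blocks. Any block could be the clean one, so the learner must predict on most points of each block, including those that were not sampled. Only the sampled points can leak information about the future. The result is a short advice string that forecasts too many independent random bits.

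### 1.3 Related Work

**Adversarial injections.** Goel et al. [GHMS23] treat known distributions and some special classes. Yu and Blanchard [YB26] give the first distribution-free guarantee for all VC classes. Edelman and Goel [EG26] introduce the hidden clean block, which our lower bound also uses, and prove upper bounds from inference and certificate dimensions. Montasser [M26] proves agnostic guarantees using brackets. These structural conditions are sufficient conditions, and the matching lower bounds in this literature concern particular tree classes.

The closest work is [BEGNY26]. We borrow its replay argument and its weighted shattering potential. For censored feedback, we also borrow its use of restarts and of a union bound over version spaces. On the hardest VC classes, its bounds remain sharper than ours by a logarithmic factor.

**Other dimensions.** The extended Littlestone dimension [ZC16] governs the tradeoff when every abstention is charged. A useful menu in our game is a star set in the sense of Hanneke and Yang [HY15], and trees of star sets appear in universal active learning [HKMV24]. The labelling game for self-directed learning [DH24] also lets one player choose both a point and its label. Labels in that game are never revised. The advice argument belongs to the tradition of compression bounds [LW86].

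## 2 Setup

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\in[1,\infty]$, and fix a horizon $T\ge2$.

**Learning protocol.** An *oblivious adversary* fixes a target $f^\star\in\mathcal F$, a distribution $\mu$, a set of clean rounds, and the instances on all other rounds. Clean instances are independent draws from $\mu$. On round $t$, the learner sees $x_t$ and outputs $\widehat y_t\in\{0,1,\bot\}$. Under *full feedback* it then sees $y_t=f^\star(x_t)$. Under *censored feedback* it sees $y_t$ only if $\widehat y_t\neq\bot$. Its losses are
$$
\mathsf{MisErr}=|\{t:\widehat y_t=1-y_t\}|,\qquad \mathsf{AbsErr}=|\{t\text{ clean}:\widehat y_t=\bot\}|.
$$
A pair $(M,A)$ is *achievable* if some learner, possibly randomized, has $\mathbb E[\mathsf{MisErr}]\le M$ and $\mathbb E[\mathsf{AbsErr}]\le A$ against every oblivious adversary. By averaging, these bounds also hold against random mixtures of oblivious adversaries.

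**Exchangeable clean samples.** A *random-order adversary* [BEGNY26, Remark 2.1] also fixes the list of clean instances. They are assigned to the clean rounds by a uniformly random permutation. Exchangeable samples, including i.i.d. samples, are mixtures of this model. We prove our upper bounds against random-order adversaries.

**Notations.** For a sequence $S$, we write $S\Vert z$ for appending $z$, $S_{-i}$ for deleting coordinate $i$, and $S_Q$ for the subsequence indexed by $Q$. Replacing the $i$th label by $y$ gives $S[i\gets y]$. A labeled sequence is *realizable* if some $f\in\mathcal F$ agrees with it. For $V\subseteq\mathcal F$, let $V^{x\to y}=\{f\in V:f(x)=y\}$. Set
$$
H_T=\sum_{j=1}^T\frac1j,\qquad \ell=1+\lfloor\log_2T\rfloor,\qquad \Lambda_T=2048\,\ell\ln(32T).
$$
Tildes hide only universal constants and powers of $\log T$. We assume that the events considered are measurable, which is automatic for countable $\mathcal X$.

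## 3 The Decoy Dimension

**Definition 3.1 (Decoy game).** Fix an integer width $b\ge1$. A position $(S,R)$ consists of a labeled sequence $S$ of length at most $T$ and a set $R$ of *locked* coordinates. Unlocked coordinates are *decoys*. Starting from the empty position, two players repeat the following step.

1. Builder appends zero or more labeled examples, keeping the length at most $T$. Builder then offers a *menu* of $b$ unlocked coordinates.
2. Chooser picks a coordinate $i$ in the menu and a bit $y$. The position becomes $(S[i\gets y],R\cup\{i\})$.
3. If the new sequence is realizable, Builder scores a point. Otherwise the game ends.

The game also ends if Builder has no legal move. The *decoy dimension* $\operatorname{Dec}(b,T)$ is the largest score Builder can guarantee.

**Definition 3.2 (Unlabeled game).** A position $(V,U)$ consists of a class $V$ and a sequence $U$ of at most $T$ instances. The initial position is $(\mathcal F,())$. Builder appends instances and offers $b$ coordinates. Chooser picks one of them, $i$, and a bit $y$, and replaces $V$ by $V^{x_i\to y}$. Builder scores if this class is nonempty, and otherwise the game ends. The largest score Builder can guarantee is $\operatorname{Dec}^\circ(b,T)$.

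Locks are unnecessary in the second game: if a previously chosen coordinate is offered, Chooser ends the game by giving it the opposite label. Both dimensions are nonincreasing in $b$, and $\operatorname{Dec}\le\operatorname{Dec}^\circ\le T$. At width one, both equal the minimum of $T$ and the Littlestone dimension.

Let $v(S,R)$ and $v^\circ(V,U)$ be the largest additional scores Builder can guarantee from a position. Set them to $-1$ if $S$ is unrealizable or $V$ is empty. Both values are invariant under reordering the coordinates.

**Lemma 3.1 (Game values).**

(a) Appending an example or locking a coordinate cannot increase $v$. Appending an instance or shrinking $V$ cannot increase $v^\circ$.

(b) If $S$ is realizable, at most $b-1$ coordinates $i\notin R$ satisfy $\min_yv(S[i\gets y],R\cup\{i\})\ge v(S,R)$.

(c) If $V\ne\varnothing$, at most $b-1$ coordinates satisfy $\min_yv^\circ(V^{x_i\to y},U)\ge v^\circ(V,U)$.

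*Proof.* For (a), Builder can follow from the original position any strategy for the modified one. It appends the extra entry in its first move, or never offers the locked coordinate, or plays within the smaller class. For (b) and (c), any $b$ such coordinates would form a menu guaranteeing one point more than the value. ∎

To compare these dimensions with $d$, we use the weighted shattering potential of [BEGNY26],
$$
\Theta_\beta(V,U)=\sum_I\beta^{|I|}\,\mathbf 1\{V\text{ shatters }U_I\}.
$$
A tuple shattered by one branch $V^{x\to y}$ is shattered by $V$. If both branches shatter it, then $V$ shatters its extension by $x$. Hence
$$
\Theta_\beta(V^{x\to0},U)+\Theta_\beta(V^{x\to1},U)\le\Theta_\beta(V,U)+\sum_I\beta^{|I|}\,\mathbf 1\{V\text{ shatters }U_I\Vert x\}.\tag{1}
$$
Let $w_i$ be the last sum when $x$ is the $i$th entry of $U$. Each shattered set has at most $d$ elements, so
$$
\sum_iw_i\le\frac d\beta\,\Theta_\beta(V,U).\tag{2}
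$$

**Proposition 3.1 (Comparison with VC dimension).** If $d<\infty$, then $\operatorname{Dec}^\circ(b,T)\le7dT/b$.

*Proof.* Take $\beta=2d/b$. By (2), every menu has a coordinate with $w_i\le\Theta_\beta/2$. By (1), one of its labels multiplies the potential by at most $3/4$, and Chooser makes this choice. The potential starts at one, grows by a factor of at most $1+\beta$ per appended instance, and is at least one while $V\neq\varnothing$. A score of $m$ therefore implies $1\le e^{\beta T}(3/4)^m$. ∎

## 4 Full Feedback with Oblivious Corruptions

### 4.1 An Averaged Game Potential and Algorithm

**Definition 4.1 (Decoy potential).** For a labeled sequence $S$ of length $n\le T$, let
$$
\Psi(S)=2^{-n}\sum_{R\subseteq[n]}v(S,R).
$$

> **Algorithm 1: Decoy learner of width $b$**
>
> Initialize $S\gets()$. For $t=1,\dots,T$:
> 1. Observe $x_t$ and set $P_y\gets\Psi(S\Vert(x_t,y))$ for $y\in\{0,1\}$.
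> 2. If $\min\{P_0,P_1\}>\Psi(S)-\frac18$, abstain. Otherwise predict $\arg\max_yP_y$, breaking ties toward $0$.
> 3. Observe $y_t$ and set $S\gets S\Vert(x_t,y_t)$.

**Theorem 4.1 (Upper bound).** For every class and every $b\geq1$, Algorithm 1 satisfies
$$
\mathsf{MisErr}\le8\operatorname{Dec}(b,T)\qquad\text{and}\qquad\mathbb E[\mathsf{AbsErr}]\le4(b-1)H_T.
$$
The first bound holds on every realizable sequence. The second holds against every random-order adversary.

With Proposition 3.1, this recovers the worst-case tradeoff of [BEGNY26] up to the factor $H_T$.

### 4.2 Clean Abstentions from Bad Coordinates

Call a coordinate $i$ *bad in $S$* if the learner would abstain on $x_i$ after seeing $S_{-i}$. By permutation invariance, this means $\min_y\Psi(S[i\gets y])>\Psi(S_{-i})-1/8$.

**Proposition 4.1 (Few bad coordinates).** A realizable sequence $S$ of length $n\le T$ has at most $4(b-1)$ bad coordinates.

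*Proof.* Fix a bad coordinate $i$. For $R\subseteq[n]\setminus\{i\}$, define
$$
\Delta_y(R)=v(S_{-i},R)-v(S[i\gets y],R\cup\{i\}).
$$
By Lemma 3.1(a), this is a nonnegative integer. The analogous difference with $i$ left unlocked is also nonnegative. Coordinate $i$ is locked with probability $1/2$ in the definition of $\Psi$, so
$$
\tfrac12\,\mathbb E_R[\Delta_y(R)]\le\Psi(S_{-i})-\Psi(S[i\gets y])<\tfrac18.
$$
Thus $\Delta_0(R)=\Delta_1(R)=0$ with probability greater than $1/2$. On this event, both labels satisfy
$$
v(S[i\gets y],R\cup\{i\})=v(S_{-i},R)\ge v(S,R).
$$
Now draw $R$ uniformly from all subsets of $[n]$. Each bad coordinate is among those counted in Lemma 3.1(b) with probability greater than $1/4$. That count never exceeds $b-1$, and taking expectations proves the claim. ∎

*Proof of Theorem 4.1.* The potential starts at $\operatorname{Dec}(b,T)$ and is nonnegative on realizable histories. It never increases, by Lemma 3.1(a). After a mistake it equals $\min\{P_0,P_1\}$, so it has fallen by at least $1/8$. This gives the mistake bound.

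For abstentions, we apply the replay argument of [BEGNY26]. At the $j$th clean round, condition on which $j$ entries of the clean list have appeared, but not on their order. The history including the current example is then fixed up to a permutation, and the current example is uniform among the $j$ clean entries. By Proposition 4.1, the learner abstains with probability at most $4(b-1)/j$. Summing over $j$ finishes the proof. ∎

### 4.3 Oblivious Lower Bound

**Theorem 4.2 (Lower bound).** Let $\mathcal F$ be any class, and let $b\ge\max\{1,\Lambda_TA\}$ be an integer.

(a) If $(M,A)$ is achievable under full feedback, then $\operatorname{Dec}(b,T)\le\Lambda_TM$.

(b) If $(M,A)$ is achievable under censored feedback, then $\operatorname{Dec}^\circ(b,T)\le\Lambda_TM$.

It suffices that the learner's guarantee hold against adversaries whose clean rounds are consecutive.

**Construction.** Let Builder play $m$ steps against a uniformly random Chooser, and sample about a $1/K$ fraction of the coordinates. For each of the $\ell$ dyadic scales, arrange the sample into blocks according to the intervals of that scale. Stopping the learner at a random point of a block gives a predictor for the whole interval.

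At any step of the game, the existing coordinates are covered by at most $\ell$ intervals. In expectation, their predictors abstain on at most $\ell KA$ coordinates, which is a small part of the menu. They also mispredict at most $\ell KM$ of Chooser's bits over the entire game.

Under full feedback, computing these predictors during the game requires advice about the sampled coordinates whose labels change. This costs about $(m/K)\log T$ bits. For a suitable $K=\Theta(\log T)$, that is too little to forecast $m$ random bits, so $\ell KM=\Omega(m)$. Appendix A gives the complete proof.

## 5 Handling Censored Feedback

Under censored feedback, the learner stores every instance but uses labels only after mistakes. Its version space then depends on the order of the clean samples, and the replay argument no longer applies. We use a hold-out argument, whose cost grows with the number of version-space updates.

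The restarts of [BEGNY26] would limit this number, but they would also discard the progress made in the game. We therefore restart only a backup rule, and pay for each restart with mistakes already made by the main rule. The main rule controls abstentions when most past clean samples are recent, and the backup controls them otherwise.

Let $g(V,U)=\log_{4/3}\Theta_1(V,U)$ for $V\ne\varnothing$, and let $g(\varnothing,U)=-1$. For a uniformly random subset $Q$ of the coordinates of $U$, define
$$
\Phi(V,U)=\mathbb E_Q[v^\circ(V,U_Q)],\qquad\Gamma(V,U)=\mathbb E_Q[g(V,U_Q)].
$$
Write $U^t=(x_1,\dots,x_t)$ and $D=\lceil56\,d\ln(T+1)\rceil$, with $D=\infty$ if $d=\infty$.

> **Algorithm 2: Censored decoy learner of width $b$**
>
> Initialize $V\gets\mathcal F$, $V'\gets\mathcal F$ and $p\gets0$. On round $t$, observe $x_t$ and proceed as follows, breaking ties toward $0$.
> 1. *Main rule.* Set $P_y\gets\Phi(V^{x_t\to y},U^t)$. If $\min_yP_y\le\Phi(V,U^{t-1})-\frac1{16}$, predict $\arg\max_yP_y$. After a mistake, set $V\gets V^{x_t\to y_t}$. After every $D$th mistake of this rule, also set $p\gets t$ and $V'\gets\mathcal F$.
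> 2. *Backup rule.* If the main rule did not predict, set $P'_y\gets\Gamma((V')^{x_t\to y},U^p)$. If $\min_yP'_y\le\Gamma(V',U^p)-\frac1{16}$, predict $\arg\max_yP'_y$. After a mistake, set $V'\gets(V')^{x_t\to y_t}$.
> 3. If neither rule predicted, abstain.

**Theorem 5.1 (Censored feedback).** Let $k=\min\{16\operatorname{Dec}^\circ(b,T),\,D\}$. On every realizable sequence, Algorithm 2 satisfies
$$
\mathsf{MisErr}\le32\operatorname{Dec}^\circ(b,T).
$$
Against every random-order adversary,
$$
\mathbb E[\mathsf{AbsErr}]\le1+40H_T\big(b+k+(k+1)\ln(T+1)\big).
$$

The proof is in Appendix B. If $(M,A)$ is achievable under censored feedback, take $b=\lfloor\Lambda_TA\rfloor+1$. By Theorem 4.2(b), Algorithm 2 then has $\widetilde O(M)$ mistakes and $\widetilde O(1+A+\min\{M,d\})$ expected clean abstentions. Proposition 3.1 gives a second consequence.

**Corollary 5.1 (Censored feedback under exchangeability).** For every class of finite VC dimension $d$ and every $b\geq1$, there is a censored-feedback learner with $O(dT/b)$ mistakes and $O(b\log T+d\log^3T)$ expected clean abstentions against every random-order adversary.

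Up to the logarithm in $b\log T$, this is the guarantee that [BEGNY26] prove for i.i.d. samples and leave open for exchangeable ones.

## 6 Computing the Tradeoff

Let $L$ and $L^\circ$ be the minimax values of $\mathbb E[\mathsf{MisErr}+\mathsf{AbsErr}]$ under full and censored feedback. Define
$$
\kappa=\min_{b\ge1}\big(b+\operatorname{Dec}(b,T)\big),\qquad\kappa^\circ=\min_{b\ge1}\big(b+\operatorname{Dec}^\circ(b,T)\big).
$$

**Corollary 6.1 (Balanced rates).** There is a universal constant $C$ such that, for every class,
$$
\frac{\kappa-1}{2\Lambda_T}\le L\le8H_T\,\kappa,\qquad\frac{\kappa^\circ-1}{2\Lambda_T}\le L^\circ\le C\kappa^\circ\log^2T.
$$

*Proof.* The upper bounds follow from Theorems 4.1 and 5.1. A learner with total loss at most $u$ achieves $(u,u)$. Theorem 4.2 at width $\lfloor\Lambda_Tu\rfloor+1$ then bounds the corresponding minimum by $2\Lambda_Tu+1$. ∎

**Proposition 6.1 (The cost of censoring).** Let $\mathcal F$ consist of the functions on $\mathbb R$ with at most $k\geq1$ label changes, and let $T\ge16k$. Then $L=\widetilde\Theta(k)$ and $L^\circ=\widetilde\Theta(\sqrt{kT})$.

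*Proof.* Consider the decoy game at width $2k+1$. Chooser can end the game if the sequence is unrealizable or a menu instance is repeated in it. Otherwise, sort the instances. At most $2k$ of them are adjacent to a label change. Chooser flips a menu coordinate that is not, which increases the number of changes. Appending examples cannot decrease this number, so $\operatorname{Dec}(2k+1,T)\le k$. Conversely, playing on $k+1$ shattered points gives $\operatorname{Dec}(b,T)\ge k+2-b$. Hence $\kappa=\Theta(k)$.

In the unlabeled game, take $k\le b\le T/4$. Builder maintains $k$ disjoint intervals, each reserved for one label change, and keeps $\lceil b/k\rceil$ copies of each midpoint available. After a choice, it halves the affected interval and appends copies of the new midpoint. Thus $m$ steps use at most $(k+m-1)\cdot2b/k$ instances, and $\operatorname{Dec}^\circ(b,T)\ge kT/(4b)$. Monotonicity in $b$ and Proposition 3.1 give $\kappa^\circ=\Theta(\sqrt{kT})$. ∎

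The next result explains why the dimension needs a width parameter.

**Proposition 6.2 (Every curve occurs).** Let $G$ be a nonincreasing function from the powers of two in $[1,T/2]$ to the integers in $[1,T/2]$. There is a finite class such that, for every such power $b$,
$$
\operatorname{Dec}(b,T)\ge G(b)\qquad\text{and}\qquad\operatorname{Dec}(b+1,T)\le3G(b)\log_2T.
$$

*Proof.* On $\mathcal X=\mathbb N\times(0,1)$, let $f_a(j,x)=\mathbf 1\{x\le a_j\}$, and call $j$ the column. Let $\mathcal F_b$ contain those $f_a$ for which $a_j=0$ when $j>b$, and $a_1,\dots,a_b\in[0,1)$ can be written with $G(b)$ binary digits in total. Then $|\mathcal F_b|\le(2b)^{G(b)}\le T^{G(b)}$. Take $\mathcal F=\bigcup_b\mathcal F_b$.

At width $b$, Builder keeps one decoy in each of the first $b$ columns. It is labeled $0$ and lies at the midpoint of the dyadic interval determined by that column's digits so far. Chooser's bit becomes the next digit. This scores $G(b)$ points using fewer than $b+G(b)\le T$ examples.

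At width $b+1$, Chooser can end the game unless both labels are realizable at every menu coordinate. At most two coordinates per column have this property. Some menu coordinate therefore lies in a column $j>b/2$, and Chooser labels it $1$. Only hypotheses in $\bigcup_{b'\ge b}\mathcal F_{b'}$ survive, and there are at most $T^{G(b)+1}$ of them. On each later step, Chooser at least halves the number consistent with the locked labels. The score is at most $1+(G(b)+1)\log_2T\le 3G(b)\log_2T$. ∎

## 7 Conclusion

The decoy dimension determines the full-feedback tradeoff of every binary class against oblivious injections, up to polylogarithmic factors in the horizon. Three questions are left open.

**Logarithmic factors.** The two sides of our characterization differ by $O(\log^2T)$ in mistakes and $O(\log^3T)$ in abstentions. We do not know the smallest possible factors.

**Small budgets under censoring.** Our censored bounds need not match when $A$ is much smaller than both $M$ and $d$. Can the additive term $\min\{M,d\}$ be removed?

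**Efficient algorithms.** Our learners evaluate game values and are information-theoretic. It would be useful to identify classes for which these values can be replaced by efficiently computable potentials.

## References

- [BEGNY26] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.
- [DH24] P. Devulapalli, S. Hanneke. The dimension of self-directed learning. ALT, 2024.
- [EG26] E. Edelman, S. Goel. Reliable abstention under adversarial injections: tight lower bounds and new upper bounds. arXiv:2602.20111, 2026.
- [GHMS23] S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. NeurIPS, 2023.
- [H63] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- [HKMV24] S. Hanneke, A. Karbasi, S. Moran, G. Velegkas. Universal rates for active learning. NeurIPS, 2024.
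- [HY15] S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
- [L88] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- [LW86] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- [M26] O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026.
- [YB26] J. Yu, M. Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918, 2026.
- [ZC16] C. Zhang, K. Chaudhuri. The extended Littlestone's dimension for learning with mistakes and abstentions. COLT, 2016.

## A Lower-Bound Proofs

### A.1 Forecasting with advice

Fix $m\geq1$, and let $\omega=((a_r,\sigma_r))_{r=1}^m$ be uniform on $([b]\times\{0,1\})^m$. A *forecaster* outputs a vector in $\{0,1,\bot\}^b$ at each step $r$, using only the first $r-1$ entries of $\omega$. The step is *crowded* if more than $b/2$ entries of this vector are $\bot$. It is *wrong* if entry $a_r$ equals $1-\sigma_r$. It *fails* if it is crowded or wrong.

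**Lemma A.1 (Short advice cannot prevent failures).** Let $Z$ be a finite nonempty set. For each $W'\subseteq Z$, fix a forecaster and let $F(W')$ count its failed steps. The forecasters may share randomness independent of $\omega$. Then every random set $W\subseteq Z$, even one that depends on $\omega$ and on this randomness, satisfies
$$
\mathbb E[F(W)]+\ln(32|Z|)\,\mathbb E|W|\ \ge\ \frac{3m}{32}.
$$

*Proof.* Fix $W'$, and condition on the shared randomness and the earlier steps. If the current step is not crowded, it is wrong with probability at least $1/4$. Hence each step fails with conditional probability at least $1/4$, and $\mathbb E[2^{-F(W')}]\le(7/8)^m$. With $\lambda=1/(32|Z|)$,
$$
\mathbb E\big[\lambda^{|W|}2^{-F(W)}\big]\le\sum_{W'\subseteq Z}\lambda^{|W'|}(7/8)^m=(1+\lambda)^{|Z|}(7/8)^m\le e^{1/32-m/8}.
$$
Jensen's inequality gives $\ln(1/\lambda)\,\mathbb E|W|+(\ln2)\,\mathbb E[F(W)]\ge m/8-1/32\ge3m/32$. ∎

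### A.2 Proof of Theorem 4.2

Fix a learner achieving $(M,A)$, and represent its randomness by a seed. Define its output arbitrarily on unrealizable histories. Steps 1–4 apply to both feedback models and use a parameter $K\ge1$, chosen in Steps 5 and 6.

**Step 1: the plays.** Let $m$ be the relevant dimension. We may assume $m\ge1$. Fix a Builder strategy that guarantees $m$ points, and order each menu by coordinate. A sequence $\omega$ as above specifies a play: at step $r$, Chooser picks the $a_r$th menu entry, called $i_r$, and gives it label $\sigma_r$.

Let $n_r$ be the length of the sequence after Builder's $r$th move, and let $x_i$ be the instance at coordinate $i$. The first $r-1$ choices determine $n_r$, the first $n_r$ entries as they were appended, and the $r$th menu.

The coordinates $i_1,\dots,i_m$ are distinct. Choose $f_\omega\in\mathcal F$ consistent with the final position, so that $f_\omega(x_{i_r})=\sigma_r$ for all $r$. In the labeled game, $f_\omega$ also agrees with the appended label at every other coordinate. In Steps 2–4, $\omega$ is fixed.

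**Step 2: the streams and the hidden clean block.** Let $q=\lceil T/K\rceil\le T$. Draw $\xi_1,\dots,\xi_q$ independently and uniformly from $[T]$, independently of $\omega$ and the seed. A *dyadic interval of scale* $s\in\{0,\dots,\ell-1\}$ is a set $\{(a-1)2^s+1,\dots,a2^s\}$ with $a\geq1$.

For each $s$, form a stream as follows. List the scale-$s$ intervals contained in $[n_m]$ from left to right. The *block* of an interval $P$ presents the instances $x_{\xi_u}$ with $\xi_u\in P$, in increasing order of $u$. All labels are given by $f_\omega$. Pad the stream to length $T$ with injected copies of a fixed instance.

Fix $P$. Condition on the set $\{u:\xi_u\in P\}$ and on the values of all other draws. The position of $P$'s block and every instance outside it are now fixed. The instances inside it are i.i.d., distributed as $x_i$ for a uniform $i\in P$. This is an oblivious adversary whose clean rounds are exactly that block. Consequently,
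$$
\mathbb E[\text{abstentions in the block of }P]\le A,\qquad\mathbb E[\text{mistakes in the scale-}s\text{ stream}]\le M.\tag{3}
$$

**Step 3: one predictor for each interval.** Fix a dyadic interval $P\subseteq[n_m]$ and $u\in[q]$. Form a history from the blocks preceding $P$ at its scale, with draw $u$ omitted, followed by the draws in $P$ of index less than $u$. Let $h_{P,u}(x)$ be the learner's output on $x$ after this history.

The function $h_{P,u}$ does not depend on $\xi_u$. When $\xi_u\in P$, the learner's actual output on draw $u$ is $h_{P,u}(x_{\xi_u})$. Draw an independent uniform $\tau\in[q]$ and put $h_P=h_{P,\tau}$. The expected number of abstentions in the block of $P$ is then
$$
\sum_{u=1}^q\frac1T\sum_{i\in P}\mathbb P\big(h_{P,u}(x_i)=\bot\big)=\frac qT\,\mathbb E\big|\{i\in P:h_P(x_i)=\bot\}\big|.
$$
The same identity holds for mistakes. Since $T/q\le K$, equation (3) gives
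$$
\mathbb E\big|\{i\in P:h_P(x_i)=\bot\}\big|\le KA\tag{4}
$$
and, summing over the dyadic intervals $P\subseteq[n_m]$ of all $\ell$ scales,
$$
\sum_P\mathbb E\big|\{i\in P:h_P(x_i)=1-f_\omega(x_i)\}\big|\le\ell KM.\tag{5}
$$

**Step 4: the forecasts.** The binary expansion of $n_r$ partitions $[n_r]$ into at most $\ell$ dyadic intervals. At step $r$, forecast each menu coordinate $i$ by $h_P(x_i)$, where $P$ is the part containing $i$. Let $F$ be the number of failed steps.

By (4), each forecast vector has at most $\ell KA$ abstentions in expectation. By Markov's inequality, each step is crowded with probability at most $2\ell KA/b$. Each wrong step supplies a pair $(P,i_r)$ counted in (5), and these pairs are distinct because the $i_r$ are distinct. Thus, whenever $b\ge64\ell KA$,
$$
\mathbb E[F]\le\frac m{32}+\ell KM.\tag{6}
$$
This holds for every $\omega$, and hence for uniform $\omega$.

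The forecasts at step $r$ use only instances with coordinates in $[n_r]$. They depend on the choices at steps $r,\dots,m$ only through the labels fed to the learner. It remains to supply these labels by advice. The shared randomness in Lemma A.1 will consist of $\xi$, $\tau$ and the seed.

**Step 5: advice under full feedback.** Take $K=32\ln(32T)$ and $Z=[T]$. Then $64\ell K=\Lambda_T$, so (6) applies.

For $W'\subseteq Z$, define a forecaster by the procedure in Steps 3 and 4, with one change. It labels a drawn coordinate $i$ by the label with which $i$ was appended, reversed if $i\in W'$. This uses only the earlier choices and the shared randomness.

Let $W$ consist of the coordinates in $\{\xi_u:u\ne\tau\}\cap[n_m]$ whose final label differs from their appended label. Advice $W$ reproduces the forecasts of Step 4, so $F(W)=F$. At most $m$ coordinates change label, and each is drawn with probability at most $(q-1)/T<1/K$. Hence $\mathbb E|W|\le m/K$. Lemma A.1 and (6) give
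$$
\frac{3m}{32}\le\frac m{32}+\ell KM+\frac m{32}.
$$
Therefore $m\le32\ell KM\le\Lambda_TM$, which proves (a).

**Step 6: advice under censored feedback.** Take $K=1$ and $Z=\{0,\dots,\ell-1\}\times[T]$. Again (6) applies.

For $W'\subseteq Z$, define a forecaster by simulating the learner as follows. When the learner predicts $\widehat y$ on draw $u$ at scale $s$, return $1-\widehat y$ if $(s,u)\in W'$, and return $\widehat y$ otherwise. An abstention needs no label.

Let $W$ consist of the pairs $(s,u)$ such that the learner errs on draw $u$ in the scale-$s$ stream with draw $\tau$ removed. Each history defining an $h_P$ is a prefix of one of these streams, so $F(W)=F$. After padding, each of these streams is a random oblivious adversary with no clean rounds. Hence $\mathbb E|W|\le\ell M$. Since $|Z|\le T^2$, Lemma A.1 and (6) give
$$
\frac m{16}\le\ell M\big(1+\ln(32T^2)\big)\le2\ell M\ln(32T).
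$$
Therefore $m\le\Lambda_TM$, which proves (b). ∎

## B Censored-Feedback Proofs

### B.1 Mistake accounting

The quantity $\Phi(V,U^t)$ starts at $\operatorname{Dec}^\circ(b,T)$ and stays nonnegative. By Lemma 3.1(a), it never increases. Each mistake of the main rule lowers it by at least $1/16$. That rule therefore makes at most $16\operatorname{Dec}^\circ(b,T)$ mistakes.

While $p$ is fixed, the same argument bounds the backup mistakes by $16\Gamma(\mathcal F,U^p)$. This is zero for $p=0$. Otherwise it is at most $16d\log_{4/3}(T+1)\le D$. Each positive value of $p$ is preceded by $D$ new mistakes of the main rule. The backup thus makes no more mistakes than the main rule, which proves the first bound of Theorem 5.1.

### B.2 Few held-out points are ambiguous

For nonempty $V$, define the *ambiguous sets*
$$
\begin{aligned}
O(V,U)&=\{x:\ v^\circ(V^{x\to y},U\Vert x)=v^\circ(V,U)\text{ for both }y\},\\
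O'(V,U)&=\{x:\ g(V^{x\to y},U)>g(V,U)-1\text{ for both }y\}.
\end{aligned}
$$

**Lemma B.1 (Hold-out count).** Fix $V\neq\varnothing$ and $U=(x_1,\dots,x_n)$ with $n<T$. For a uniform subset $Q\subseteq[n]$,
$$
\mathbb E\big|\{i\notin Q:x_i\in O(V,U_Q)\}\big|\le b-1,\qquad\mathbb E\big|\{i\notin Q:x_i\in O'(V,U_Q)\}\big|\le3d.
$$

*Proof.* For each $i$, the map $Q\mapsto Q\cup\{i\}$ is a bijection from the sets omitting $i$ to those containing it. It therefore suffices to fix $Q$ and count the $i\in Q$ for which $x_i$ is ambiguous given $U_{Q\setminus\{i\}}$.

If $x_i\in O(V,U_{Q\setminus\{i\}})$, then both labels satisfy
$$
v^\circ(V^{x_i\to y},U_Q)=v^\circ(V,U_{Q\setminus\{i\}})\ge v^\circ(V,U_Q).
$$
Lemma 3.1(c) allows at most $b-1$ such coordinates.

For $O'$, compute $w_i$ in the sequence $U_Q$ with $\beta=1$. Then $\Theta_1(V,U_Q)=\Theta_1(V,U_{Q\setminus\{i\}})+w_i$. If $x_i\in O'(V,U_{Q\setminus\{i\}})$, both branches retain more than $3/4$ of $\Theta_1(V,U_{Q\setminus\{i\}})$. By (1), $w_i>\Theta_1(V,U_{Q\setminus\{i\}})/2$, and so $w_i>\Theta_1(V,U_Q)/3$. By (2), there are at most $3d$ such coordinates. ∎

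**Lemma B.2 (Abstention implies ambiguity).** Suppose Algorithm 2 abstains on round $t$. Let $U=U^{t-1}$, and let $Q\subseteq[t-1]$ be uniform. Each of the events $x_t\in O(V,U_Q)$ and $x_t\in O'(V',U_{Q\cap[p]})$ has probability greater than $3/4$ over $Q$.

*Proof.* Put $\Delta_y=v^\circ(V,U_Q)-v^\circ(V^{x_t\to y},U_Q\Vert x_t)$, a nonnegative integer. The new instance is included with probability $1/2$ in the definition of $P_y$, and the corresponding difference is nonnegative when it is omitted. Hence
$$
\tfrac12\,\mathbb E[\Delta_y]\le\Phi(V,U^{t-1})-P_y<\tfrac1{16}.
$$
It follows that $\mathbb P(\Delta_0+\Delta_1\ge1)<1/4$. For the backup rule, the two decreases in $g$ are nonnegative and each has mean less than $1/16$. The probability that either is at least one is less than $1/8$. ∎

### B.3 Uniform concentration under exchangeability

Fix a random-order adversary with clean rounds $s_1<\dots<s_N$. Call its $T$ labeled examples, injected and clean, the *items*. The list of items does not depend on the random order. Fix $2\le j\le N$, put $t=s_j$ and $U=U^{t-1}$, and let $n=N-j+1$ count the clean rounds from $t$ onward. Draw a uniform subset $Q\subseteq[t-1]$ independently of the order.

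**Step 1: a small family of candidate sets.** Consider any possible restart time $p\in\{0,\dots,t-1\}$. Below, $C$ ranges over sets of at most $k$ items, and $V\cap C$ denotes the hypotheses in $V$ consistent with $C$.

- Suppose at least half of $s_1,\dots,s_{j-1}$ exceed $p$. Let $J_p$ consist of these rounds. Let $\mathcal O_p$ consist of the sets $O(V_p\cap C,U_Q)$, where $V_p$ is the main version space at the end of round $p$.
- Otherwise, let $J_p$ consist of the clean rounds up to $p$. Let $\mathcal O_p$ consist of the sets $O'(\mathcal F\cap C,U_{Q\cap[p]})$.

In both cases $|J_p|\ge(j-1)/2$, and there are at most $(T+1)^k$ choices of $C$. Let $B_p=J_p\setminus Q$ be the held-out rounds. The family $\mathcal O_p$ is determined by $Q$ and the placement of items outside $B_p\cup\{s_j,\dots,s_N\}$.

Let $E_p$ be the event $|B_p|\ge|J_p|/2$. It depends only on $Q$ and has probability at least $1/2$.

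**Step 2: from held-out rounds to future rounds.** For $O\subseteq\mathcal X$, let $e_p(O)$ count the rounds in $B_p$ whose instance lies in $O$. Let $\pi(O)$ be the fraction of the rounds $s_j,\dots,s_N$ whose instance lies in $O$. Set
$$
\gamma_j=\frac12\Big(\frac4{j-1}+\frac1n\Big)^{-1}.
$$
Fix $p$ and $C$. Condition on a value of $Q$ in $E_p$ and on the placement of items outside $B_p\cup\{s_j,\dots,s_N\}$. The corresponding set $O\in\mathcal O_p$ is now fixed. Let $h=|B_p|$, and suppose that $o$ of the remaining $h+n$ items lie in $O$. Then $e_p(O)$ counts the successes in $h$ draws without replacement.

Hoeffding [H63, Theorem 4] shows that a continuous convex function of a sum drawn without replacement has expectation at most that under sampling with replacement. Thus
$$
\mathbb E\big[\exp(-e_p(O))\big]\le\Big(1-\frac{(1-e^{-1})\,o}{h+n}\Big)^h\le\exp\Big(-\frac{ho}{2(h+n)}\Big).
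$$
Since $\pi(O)\le o/n$ and $h\ge(j-1)/4$, we also have $\gamma_j\pi(O)\le ho/(2(h+n))$. Removing the conditioning gives
$$
\mathbb E\big[\mathbf 1_{E_p}\exp\big(\gamma_j\pi(O)-e_p(O)\big)\big]\le1.
$$
Let $X$ be the maximum of zero and all values $\gamma_j\pi(O)-e_p(O)$ for which $E_p$ holds and $O\in\mathcal O_p$. Summing the last bound over $p$ and $C$ and applying Jensen's inequality yields
$$
\mathbb E[X]\le\ln\big(1+T(T+1)^k\big)\le(k+1)\ln(T+1).\tag{7}
$$

**Step 3: the learner's actual state.** Now let $(V,V',p)$ be the state at the start of round $t$. It does not depend on $Q$. Put $O_Q=O(V,U_Q)$ in the first case of Step 1, and $O_Q=O'(V',U_{Q\cap[p]})$ in the second.

In the first case, the main rule has made at most $k$ updates since round $p$. In the second case $p>0$, so the main rule has made at least $D$ mistakes. Then $k=D\ge3d$, and the backup has made at most $k$ updates since its restart. In either case $O_Q\in\mathcal O_p$, and Lemma B.1 gives $\mathbb E[e_p(O_Q)]\le b+k$.

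By Lemma B.2, an abstention implies $\mathbb P_Q(x_t\in O_Q\text{ and }E_p)>1/4$. Given $Q$ and the placement before round $t$, the current item is uniform among the $n$ remaining clean items. It therefore lies in $O_Q$ with probability $\pi(O_Q)$. Using (7),
$$
\begin{aligned}
\mathbb P(\widehat y_t=\bot)&\le4\,\mathbb E[\mathbf 1_{E_p}\pi(O_Q)]\le\frac4{\gamma_j}\,\mathbb E[e_p(O_Q)+X]\\
&\le8\Big(\frac4{j-1}+\frac1{N-j+1}\Big)\big(b+k+(k+1)\ln(T+1)\big).
\end{aligned}
$$
Summing over $2\le j\le N$ and adding one for the first clean round proves the abstention bound of Theorem 5.1. ∎
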